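# The Approximation Threshold of Minmax Regret Problems with Interval Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper deals with discrete optimization problems in which the costs are given by a list of scenarios and the probability of each scenario is only known to lie in an interval. A solution is judged by its maximum regret, that is, by the largest gap between its expected cost and the optimal expected cost over all admissible distributions. Let $L<1<U$ be the sums of the lower and of the upper probability bounds. A known symmetry argument shows that solving one deterministic problem gives the approximation ratio $\kappa=(U-L)/\min\{1-L,U-1\}$. It is proved that, for every fixed rational pair $0\le L<1<U$, no smaller constant ratio is achievable in polynomial time unless NP=RP. This holds for the selection, shortest path, spanning tree, assignment and $s$-$t$ cut problems when the number of scenarios is part of the input. It remains true if all intervals are equal and randomized solutions are allowed. For the same problems, the optimal value cannot be estimated within any constant factor unless P=NP.**

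## I. Introduction

Many problems of discrete optimization ask for a cheapest feasible subset of a finite set of elements. Paths, spanning trees, assignments and cuts are standard examples. When the element costs are uncertain, one specifies a set of possible cost vectors, called *scenarios*, either as a product of intervals or as an explicit list. A classical way of choosing a solution is then to minimize the *maximum regret*, which is the largest loss relative to a decision maker who knows the scenario [1], [2].

Suppose that the deterministic problem is polynomially solvable. For interval costs, a solution that is optimal for the midpoints has regret at most twice the minimum [3], and the problem of selecting a prescribed number of items can be solved exactly [4]. For a list of $K$ scenarios, averaging the costs gives the ratio $K$ (see [2]). Under both representations, an optimal *randomized* solution can be found in polynomial time [5].

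Intervals can also be attached to the probabilities of the listed scenarios [6], [7]. Kasperski and Zieliński [8] studied discrete optimization in this model under the worst expected cost and three risk criteria. They approximated the worst expected cost within $(U-L)/(1-L)$, where $L$ and $U$ are the sums of the lower and of the upper probability bounds. None of their criteria compares a solution with the one that would be chosen if the probabilities were known.

In this paper we ask how well the maximum regret caused by not knowing the probabilities can be minimized, as a function of $L$ and $U$. For the selection problem and the basic network problems, with $K$ part of the input and assuming NP$\neq$RP, the best constant ratio for every fixed rational pair $0\le L<1<U$ is exactly

$$\kappa=\max\left\{\frac{U-L}{1-L},\ \frac{U-L}{U-1}\right\}. \tag{1}$$

The first term is the ratio from [8], and the second is its Hölder conjugate. Hence $\kappa\ge2$, however narrow the intervals are. If $L$ is fixed and $U\to1$, the ratio for the worst expected cost tends to 1, while the threshold for the regret tends to infinity. In contrast with interval costs, neither restricting to selection nor allowing randomized solutions lowers the threshold.

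The upper bound is an application of the symmetry point argument of Conde [9], which extends [3] to general uncertainty sets. Our contribution is the matching lower bound. Minmax regret problems are known to be NP-hard for general convex uncertainty sets [5] and for ellipsoids [10], and evaluating the regret is NP-hard for Wasserstein balls of distributions [11]. For linear programs with interval costs, ratios below about 1.028 have been excluded under the unique games conjecture [12]. These results do not show that a symmetry point gives the best possible ratio, and we know of no earlier threshold for the regret under probability intervals.

Our reduction starts from formulas with at most one satisfying assignment [13] and from the smooth and strong probabilistically checkable proofs (PCPs) of Paradise [14]. Such a starting point was proposed by Friggstad, Khodamoradi and Salavatipour [15] for stable clustering. Inspecting a few places of a long tuple of constraints goes back to Feige and Kilian [16], and the voting step in Lemma 1 is in the spirit of direct product decoding [17]. The main difficulty is that, to prove one solution has small regret, we must control the cost vectors of *all* its competitors. In the selection problem a competitor need not encode any assignment to the variables.

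The paper is arranged as follows. Section II states the problem. Section III gives the approximation algorithm and a small tight example. Section IV proves the lower bound, and Section V treats the estimation of the optimal value.

## II. Preliminaries

A deterministic problem $\mathcal P$ has elements $E=\{e_1,\dots,e_n\}$ and feasible solutions $\Phi\subseteq2^E$. In SELECTION, $\Phi$ consists of all subsets of a given cardinality. In REPRESENTATIVES SELECTION, $E$ is partitioned into groups and a solution takes one element from each group. These two problems, together with SHORTEST PATH, MINIMUM SPANNING TREE, MINIMUM ASSIGNMENT and MINIMUM S-T CUT, will be called the *basic problems*.

Write $[K]=\{1,\dots,K\}$. Element $e_i$ has cost $c_{ij}\ge0$ under scenario $S_j$, $j\in[K]$. Given intervals $[l_j,u_j]\subseteq[0,1]$, the admissible distributions form the set

$$\mathbb P=\Big\{\boldsymbol p:\ \sum_{j\in[K]}p_j=1,\ \ l_j\le p_j\le u_j,\ j\in[K]\Big\}.$$

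Let $L=\sum_jl_j$ and $U=\sum_ju_j$. We assume $L<1<U$, since otherwise $\mathbb P$ has at most one member. Put

$$\theta=\frac{1-L}{U-L}\in(0,1),\qquad\text{so that}\qquad\frac1\kappa=\min\{\theta,1-\theta\}.$$

We identify solutions with their characteristic vectors. A *randomized solution* is a point $\boldsymbol x\in\mathrm{conv}(\Phi)$, where $x_i$ is the probability that a lottery over $\Phi$ picks $e_i$. Let $f(\boldsymbol x,S_j)=\sum_ix_ic_{ij}$. The maximum regret of $\boldsymbol x$ is

$$Z(\boldsymbol x)=\max_{\boldsymbol p\in\mathbb P}\ \max_{Y\in\Phi}\ \sum_{j\in[K]}p_j\big(f(\boldsymbol x,S_j)-f(Y,S_j)\big), \tag{2}$$

and we study the problem

$$\text{MIN-REG }\mathcal P:\quad\min_{X\in\Phi}Z(X).$$

If all intervals equal $[0,1]$, this is the usual minmax regret problem with $K$ scenarios.

## III. Approximation Algorithm

### A. The Upper Bound

Define $\hat p_j=l_j+\theta(u_j-l_j)$ for $j\in[K]$. Then $\hat{\boldsymbol p}\in\mathbb P$. Let $\hat X$ be any optimal solution of $\mathcal P$ for the costs $\sum_j\hat p_jc_{ij}$. It can be found in polynomial time if $\mathcal P$ is polynomially solvable. The following proof specializes the symmetry argument of [9] to $\mathbb P$.

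*Theorem 1:* For every $\boldsymbol x\in\mathrm{conv}(\Phi)$ we have $Z(\hat X)\le\kappa Z(\boldsymbol x)$.

*Proof:* Take $\boldsymbol p\in\mathbb P$ and put $\boldsymbol p'=\hat{\boldsymbol p}-(\boldsymbol p-\hat{\boldsymbol p})/(\kappa-1)$. The condition $p_j\in[l_j,u_j]$ reads

$$-\theta(u_j-l_j)\le p_j-\hat p_j\le(1-\theta)(u_j-l_j).$$

Since $\kappa-1=\max\{\frac{1-\theta}{\theta},\frac{\theta}{1-\theta}\}$, the number $p'_j$ satisfies the same condition. Thus $\boldsymbol p'\in\mathbb P$ and $\kappa\hat{\boldsymbol p}=\boldsymbol p+(\kappa-1)\boldsymbol p'$.

Let $D_j=f(\hat X,S_j)-f(\boldsymbol x,S_j)$. By the choice of $\hat X$ we have $\sum_j\hat p_jD_j\le0$, and so

$$\sum_jp_jD_j\le(\kappa-1)\sum_jp'_j(-D_j)\le(\kappa-1)Z(\boldsymbol x).$$

For every $Y\in\Phi$ we also have $\sum_jp_j(f(\boldsymbol x,S_j)-f(Y,S_j))\le Z(\boldsymbol x)$. Adding the two inequalities proves the theorem. ■

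The intervals can be tightened, without changing $\mathbb P$, so that every endpoint is attained [6]. Then $u_j-l_j\le\min\{1-L,U-1\}$ for each $j$, which gives $\kappa\le K$.

### B. Instances with Equal Intervals

All our hard instances have the following form. Fix an integer $b\ge\max\{3,\kappa,U\}$. There are $K\ge b$ scenarios, every interval is $[L/K,U/K]$, and all feasible solutions have the same cardinality. We specify *signed costs* $c'_{ij}\in[-b,b]$ with $\sum_jc'_{ij}=0$ for each $i$. The actual costs are $c_{ij}=b+c'_{ij}$ if $\theta\le1/2$, and $c_{ij}=b-c'_{ij}$ otherwise. Here $\hat{\boldsymbol p}$ is uniform, so every feasible solution can serve as $\hat X$.

We regard a vector $D\in\mathbb R^K$ as a random variable depending on a uniformly drawn scenario, and write $\|D\|=\mathbf E|D|$. Let $F_{\boldsymbol x}$ be the vector with entries $\sum_ix_ic'_{ij}$. Define

$$\Gamma(D)=\max\{\mathbf E[zD]:\ z\in[0,1]^K,\ \mathbf E[z]=1/\kappa\}.$$

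Directly from the definition,

$$|\Gamma(D)-\Gamma(D')|\le\|D-D'\|,\qquad\Gamma(D)\le1/\kappa\ \text{ if }D\le1. \tag{3}$$

*Proposition 1:* In an instance of the above form,

$$Z(\boldsymbol x)=(U-L)\max_{Y\in\Phi}\Gamma(F_{\boldsymbol x}-F_Y).$$

*Proof:* The members of $\mathbb P$ are the vectors $p_j=(L+(U-L)z_j)/K$ with $z\in[0,1]^K$ and $\mathbf E[z]=\theta$. The vector $D=F_{\boldsymbol x}-F_Y$ has mean zero. If $\theta\le1/2$, the sum in (2) therefore equals $(U-L)\mathbf E[zD]$, and $\theta=1/\kappa$. If $\theta>1/2$, it equals $-(U-L)\mathbf E[zD]=(U-L)\mathbf E[(1-z)D]$, and $1-z$ has mean $1-\theta=1/\kappa$. ■

**TABLE I. Signed costs of a tight instance**

| | $1$ | $2$ | $3$ | $\cdots$ | $b$ |
|---|---|---|---|---|---|
| $g_0$ | $0$ | $0$ | $0$ | $\cdots$ | $0$ |
| $g_1$ | $1-b$ | $1$ | $1$ | $\cdots$ | $1$ |
| $g_2$ | $-b$ | $b$ | $0$ | $\cdots$ | $0$ |

Table I defines three functions on $[b]$. Each has mean zero and absolute value at most $b$, and

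$$g_1\le1,\qquad g_1-g_2\le1. \tag{4}$$

If $\xi$ is a function of the scenario that is uniformly distributed on $[b]$, then

$$\Gamma(-g_2(\xi))\ge1,\qquad\Gamma(g_2(\xi)-g_1(\xi))\ge1-1/\kappa. \tag{5}$$

For the first inequality, take $z=1$ when $\xi=1$, $z=0$ when $\xi=2$, and $z=(b/\kappa-1)/(b-2)$ otherwise. This $z$ is feasible because $2\le\kappa\le b$. For the second, exchange the roles of the values 1 and 2.

Now consider choosing one of three elements with signed costs $g_0,g_1,g_2$, where $K=b$. The algorithm may return the first element, whose regret is at least $U-L$ by (5). The second has regret at most $(U-L)/\kappa$ by (3) and (4). So Theorem 1 is tight for this algorithm.

## IV. Hardness of Approximation

In this section we show that the bound is tight for every polynomial time algorithm, unless NP=RP.

*Theorem 2:* Fix rational numbers $0\le L<1<U$ and $\varepsilon\in(0,1)$, and let $\mathcal P$ be a basic problem. Unless NP=RP, no polynomial time algorithm returns, for every instance with all intervals equal to $[L/K,U/K]$, a randomized solution $\boldsymbol x$ such that

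$$Z(\boldsymbol x)\le(\kappa-\varepsilon)\min_{X\in\Phi}Z(X).$$

The idea is to hide the last two rows of Table I. From a formula with one satisfying assignment we build an instance in which these rows are realized by two solutions encoding the assignment. Every other cost vector is close to a mixture of the three rows. If the formula is unsatisfiable, every cost vector is close to the first row.

### A. Systems of Constraints

We use two known results. By the theorem of Valiant and Vazirani [13], NP=RP if some polynomial time algorithm decides satisfiability for all formulas having at most one satisfying assignment. By the main theorem of Paradise [14], every NP relation has a smooth, strong canonical PCP with logarithmic randomness and a constant number of queries. Listing the tests of the verifier gives the following form of that theorem.

*Theorem 3 ([14]):* There are constants $q\in\mathbb N$ and $\sigma\in(0,1]$, and a polynomial time algorithm that turns a Boolean formula $\varphi$ into $M$ constraints over a set $V$ of Boolean variables. Each constraint depends on a list of $q$ variables, not necessarily distinct, and:

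1. every variable occurs in the same number of constraints;
2. the system has as many satisfying assignments as $\varphi$;
3. every $y\in\{0,1\}^V$ violates at least $\sigma M\,\mathrm{dist}(y)$ constraints, where $\mathrm{dist}(y)$ is the relative Hamming distance from $y$ to the nearest satisfying assignment, and equals 1 if there is none.

A *view* is a constraint together with an assignment to its variables that satisfies it. A constraint has at most $2^q$ views. We assume that it has at least one, as otherwise $\varphi$ is visibly unsatisfiable.

In the rest of this section, $\varphi$ has at most one satisfying assignment. Let $y^*$ be the satisfying assignment of the system, if it exists. A view is *wrong* if it disagrees with $y^*$. If $\varphi$ is unsatisfiable, all views are wrong.

Put $C=q/\sigma\ge1$, and let $\mathrm{viol}(y)$ be the number of constraints violated by $y$. For every $y$,

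$$\#\{\text{wrong views that agree with }y\}\le C\,\mathrm{viol}(y). \tag{6}$$

Indeed, each constraint has at most one view that agrees with $y$. If $y^*$ exists, this view can be wrong only when the constraint contains a variable on which $y$ and $y^*$ differ. A variable occurs in at most $qM/|V|$ constraints, so the left side is at most $qM\,\mathrm{dist}(y)$. This bound also holds if $y^*$ does not exist, and property 3 gives (6).

### B. Two Counting Lemmas

A *word* $A$ is a sequence of $k$ views, where $k$ is a constant to be fixed later. Its *base* is the underlying sequence of constraints, so there are $N=M^k$ bases. Let $d(A)$ be the fraction of wrong views in $A$.

A *position* is a member of $[k]\times[q]$. At each position a word carries a variable and a bit. Draw $r$ positions independently and uniformly. We denote by $\mu^r_A(w,a)$ the probability that $A$ carries the variables $w\in V^r$ and the bits $a\in\{0,1\}^r$ at these positions. The marginal $\mu^r_A(w)$ depends only on the base of $A$. Let $\pi^r(w)$ be its average over all $N$ bases.

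For a function $\chi:V^r\to\{0,1\}^r$, put

$$\mathrm{agr}_\chi(A)=\sum_w\mu^r_A(w,\chi(w)).$$

This is the probability that $\chi$ predicts the sampled bits from the sampled variables. The first lemma says that few words with many wrong views are predictable. The bound is relative to the number of *bases*, although there may be $2^{qk}$ times as many words. This is what allows us to treat SELECTION. In both lemmas the constants do not depend on $\varphi$.

*Lemma 1:* For all $d,\delta\in(0,1)$ there is an integer $r$ such that the following holds for all sufficiently large $k$. For every $\chi:V^r\to\{0,1\}^r$, at most $\delta N$ words satisfy both $d(A)\ge d$ and $\mathrm{agr}_\chi(A)\ge\delta$.

*Proof:* Let $\eta=1+1/C\in(1,2]$. Choose $\omega\in(0,1)$ and then $r\ge2$ so that

$$1+2^{q+1}\omega\le\eta^{d/3},\qquad\omega^{\gamma}\ge\eta^{-d/3},\qquad\text{where }\gamma=\frac{4q}{\delta^2r}. \tag{7}$$

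We first show that a predictable word nearly agrees with an assignment determined by a few of its views. We then count such words.

*Step 1.* Fix $A$ with $\alpha=\mathrm{agr}_\chi(A)\ge\delta$. An *advice* is a list $Q_1,\dots,Q_r$ in which each $Q_t$ is a sequence of $r-1$ positions. Given a variable $v$ and a bit $\beta$, insert the pair $(v,\beta)$ at place $t$ into the sequence of pairs that $A$ carries on $Q_t$. If the resulting variables $w$ and bits $a$ satisfy $\chi(w)=a$, we say that $Q_t$ *votes* for $(v,\beta)$. Let $y(v)$ be the bit with more votes, or 0 in case of a tie. For fixed $\chi$, the assignment $y$ is determined by the advice and by the at most $r^2$ views of $A$ that contain its positions.

Let $P_1,\dots,P_r$ be independent uniform positions, carrying $(w,a)$. Let $I$ indicate that $\chi(w)=a$, and let $J_t$ indicate that $\chi(w)$ and $a$ differ exactly in coordinate $t$. Then $\mathbf E[I]=\alpha$ and $\sum_tJ_t\le1$. Put $\psi_t(P)=\mathbf E[I\mid P_t=P]$. The variables $\psi_t(P_t)-\alpha$ are the projections of $I-\alpha$ onto mutually orthogonal subspaces. Hence

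$$\sum_{t\in[r]}\mathbf{Var}[\psi_t]\le\mathbf{Var}[I]\le1/4. \tag{8}$$

Now draw a uniform advice and an independent uniform position $P$, carrying $(v,\beta)$. Let $G^+$ and $G^-$ be the fractions of $Q_1,\dots,Q_r$ voting for $(v,\beta)$ and for $(v,1-\beta)$, respectively. Inserting $P$ into $Q_t$ gives $r$ independent uniform positions, for which the two votes are indicated by $I$ and $J_t$. Therefore $\mathbf E[G^+]=\alpha$ and $\mathbf E[G^-]\le1/r$.

Given $P$, the votes of different $Q_t$ are independent, so $\mathbf{Var}[G^+\mid P]\le1/(4r)$. The conditional mean $\mathbf E[G^+\mid P]=\frac1r\sum_t\psi_t(P)$ has variance at most $1/(4r)$, by (8) and the convexity of the variance. Thus $\mathbf{Var}[G^+]\le1/(2r)$. The inequalities of Chebyshev and Markov give

$$\Pr[y(v)\ne\beta]\le\Pr\Big[G^+\le\frac\alpha2\Big]+\Pr\Big[G^-\ge\frac\alpha2\Big]\le\frac{2}{\alpha^2r}+\frac{2}{\alpha r}\le\frac4{\delta^2r}.$$

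There are $kq$ positions. So, for some advice, at most $\gamma k$ views of $A$ disagree with $y$.

*Step 2.* Given an assignment $y$, we assign a weight to each view. Start from 1, multiply by $\eta$ if the view is wrong, and multiply by $\omega$ if it disagrees with $y$. By (6), the views that agree with $y$ have total weight at most

$$M-\mathrm{viol}(y)+(\eta-1)C\,\mathrm{viol}(y)=M.$$

The other views have total weight at most $2^qM\cdot2\omega$. By (7), the weight of all views is at most $M\eta^{d/3}$.

To every word counted in the lemma attach an advice found in Step 1. Assume $k\ge r^2$, and extend the indices of the views met by the advice, by a fixed rule, to a set $T\subseteq[k]$ of size $r^2$. There are at most $(kq)^{r^2}$ choices of the advice and at most $(2^qM)^{r^2}$ choices of the views indexed by $T$. Fix these choices, which also fixes $y$.

Among the remaining $k-r^2$ views of a counted word, at least $dk-r^2$ are wrong and at most $\gamma k$ disagree with $y$. The product of their weights is therefore at least

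$$\eta^{dk-r^2}\omega^{\gamma k}\ge2^{-r^2}\eta^{2dk/3}.$$

The sum of such products over all sequences of $k-r^2$ views is at most $M^{k-r^2}\eta^{dk/3}$. Hence at most $2^{r^2}M^{k-r^2}\eta^{-dk/3}$ counted words correspond to the fixed choices. In total there are at most

$$(2^{q+1}kq)^{r^2}\,\eta^{-dk/3}\,N$$

counted words, which is below $\delta N$ for large $k$. ■

The second lemma says that, with few exceptions, a word with few wrong views samples the variables as a typical base does.

*Lemma 2:* Let $r\in\mathbb N$ and $\delta\in(0,1)$. If $d>0$ is sufficiently small and $k$ is sufficiently large, then for every $W\subseteq V^r$ at most $\delta N$ words satisfy both $d(A)<d$ and $\mu^r_A(W)>\pi^r(W)+\delta$.

*Proof:* Changing one constraint of a base changes $\mu^r_A(W)$ by at most $r/k$. By the bounded differences inequality [18], the second condition holds for at most $\exp(-2\delta^2k/r^2)N$ bases.

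Each constraint has at most one view that is not wrong. So, for $d\le1/2$, a base underlies at most

$$\sum_{i\le dk}\binom ki2^{qi}\le2^{(H(d)+qd)k}$$

words with $d(A)<d$, where $H$ is the binary entropy. If $H(d)+qd\le\delta^2/r^2$, the number of words in question is at most $\exp(-\delta^2k/r^2)N$. This is below $\delta N$ for large $k$. ■

### C. The Construction

For a given $r$, some values of $d(A)$ are covered by neither lemma. We therefore use many values of $r$, chosen so that the uncovered ranges are disjoint.

Fix an integer $m\ge2$ and let $\delta=1/m$ and $d_0=1/2$. For each *level* $s=1,\dots,m$ in turn:

- let $r_s$ be given by Lemma 1 for $(d_{s-1},\delta)$;
- choose $0<d_s<\min\{d_{s-1},\delta/r_s\}$ small enough for Lemma 2 with $(r_s,\delta)$.

Then fix $k$ large enough for all these applications, and let $R=\max_sr_s$. At level $s$ a word is *near* if $d(A)<d_s$, *far* if $d(A)\ge d_{s-1}$, and *intermediate* otherwise. A word is intermediate at no more than one level.

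*Elements.* The elements are the pairs $(A,\tau)$, where $A$ is a word and $\tau\in\{1,2\}$. In SELECTION we choose any $N$ of them. In REPRESENTATIVES SELECTION the $N$ groups correspond to the bases. In both cases $\mathrm{conv}(\Phi)$ is contained in

$$\mathcal Q=\Big\{\boldsymbol x\in[0,1]^E:\ \sum_{A,\tau}x_{A,\tau}=N\Big\}.$$

*Scenarios.* A scenario consists of a level $s$, a base, a sequence of $R$ positions, and a function $h:\{0,1\}^R\to[b]$. Thus $K=mN(kq)^Rb^{2^R}$. Let $w\in V^{r_s}$ be the variables of the base at the first $r_s$ positions. We apply $h$ to shorter strings by padding them with zeros. In a uniformly drawn scenario, $w$ has distribution $\pi^{r_s}$ given $s$. The values $h(a)$ are independent and uniform given $(s,w)$.

*Costs.* Under this scenario the signed cost of $(A,\tau)$ is

$$\frac{1}{N\pi^{r_s}(w)}\sum_{a\in\{0,1\}^{r_s}}\mu^{r_s}_A(w,a)\,g_\tau(h(a)). \tag{9}$$

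It has mean zero over $h$. It lies in $[-b,b]$ because $\mu_A^{r_s}(w)\le N\pi^{r_s}(w)$. So we obtain an instance of the form described in Section III-B. For fixed $m$ and $b$ it is computable from $\varphi$ in polynomial time.

If $y^*$ exists, put $\xi=h(y^*(w))$, where $y^*$ is applied to each coordinate of $w$. This variable is uniform on $[b]$. For $\tau\in\{1,2\}$, let $X_\tau$ consist of the elements $(A,\tau)$ such that all views of $A$ agree with $y^*$. There is exactly one such word for each base, so $X_\tau\in\Phi$. Summing (9) over these words gives

$$F_{X_1}=g_1(\xi),\qquad F_{X_2}=g_2(\xi). \tag{10}$$

### D. The Cost Vectors of All Solutions

Put $\zeta=16b\sqrt\delta$. It can be made arbitrarily small by increasing $m$.

*Lemma 3:* Let $\boldsymbol x\in\mathcal Q$. If $\varphi$ is unsatisfiable, then $\|F_{\boldsymbol x}\|\le\zeta$. If $\varphi$ has exactly one satisfying assignment, there are numbers $\lambda_1(s),\lambda_2(s)\ge0$ with $\lambda_1(s)+\lambda_2(s)\le1$, $s\in[m]$, such that

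$$\big\|F_{\boldsymbol x}-\lambda_1(s)g_1(\xi)-\lambda_2(s)g_2(\xi)\big\|\le\zeta,$$

where $s$ is the level of the scenario.

*Proof:* Fix $s$ and $\tau$, omit the superscript $r_s$, and take expectations conditionally on $s$. For each of the three classes of words, define

$$\nu(w,a)=\frac1N\sum_{A\text{ in the class}}x_{A,\tau}\,\mu_A(w,a).$$

Let $\nu(w)$ be its marginal and let $|\nu|\le1$ be its total mass. The elements $(A,\tau)$ with $A$ in the class contribute to $F_{\boldsymbol x}$ the variable

$$G=\frac1{\pi(w)}\sum_a\nu(w,a)\,g_\tau(h(a)).$$

*Intermediate words.* Here $\mathbf E|G|\le b|\nu|$.

*Far words.* Let $\chi(w)$ be a string $a$ that maximizes $\nu(w,a)$. Then

$$\sum_w\max_a\nu(w,a)=\frac1N\sum_{A\text{ far}}x_{A,\tau}\,\mathrm{agr}_\chi(A)\le2\delta.$$

Indeed, the words with $\mathrm{agr}_\chi(A)<\delta$ contribute at most $\delta|\nu|$. By Lemma 1 there are at most $\delta N$ other far words, and each has $x_{A,\tau}\le1$.

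Given $w$, the variables $g_\tau(h(a))$ are independent, with mean zero and variance at most $b^2$. The Cauchy–Schwarz inequality gives

$$\mathbf E|G|\le b\sum_w\Big(\sum_a\nu(w,a)^2\Big)^{1/2}\le b\sum_w\Big(\nu(w)\max_a\nu(w,a)\Big)^{1/2}\le b\sqrt{2\delta}.$$

*Near words.* This class is empty if $\varphi$ is unsatisfiable. Otherwise put $\lambda_\tau(s)=|\nu|$. Since $\boldsymbol x\in\mathcal Q$, we have $\lambda_1(s)+\lambda_2(s)\le1$.

For a near word, the probability that one of $r_s$ random positions lies in a wrong view is at most $r_sd_s\le\delta$. Hence $\nu$ gives mass at most $\delta$ to the pairs with $a\ne y^*(w)$, and

$$\mathbf E\Big|G-\frac{\nu(w)}{\pi(w)}g_\tau(\xi)\Big|\le2b\delta.$$

For every $W\subseteq V^{r_s}$, Lemma 2 and the bound $x_{A,\tau}\le1$ give

$$\nu(W)-|\nu|\pi(W)=\frac1N\sum_{A\text{ near}}x_{A,\tau}\big(\mu_A(W)-\pi(W)\big)\le2\delta.$$

The measures $\nu$ and $|\nu|\pi$ on $V^{r_s}$ have the same mass, so $\sum_w\big|\nu(w)-|\nu|\pi(w)\big|\le4\delta$. It follows that $\mathbf E|G-\lambda_\tau(s)g_\tau(\xi)|\le6b\delta$.

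Finally, add the three estimates for both values of $\tau$ and average over $s$. The masses of the intermediate classes, summed over all $s$ and $\tau$, total at most 1. Their averaged contribution is thus at most $b/m=b\delta$. The whole error is at most $b\delta+2b\sqrt{2\delta}+12b\delta\le\zeta$. ■

### E. Proof of Theorem 2

Let $\mathcal P$ first be SELECTION or REPRESENTATIVES SELECTION. Choose $m$ so that $\zeta<\varepsilon/(\kappa(\kappa+1))$. Suppose that the algorithm in the theorem exists. Given a formula $\varphi$ with at most one satisfying assignment, run the algorithm on the instance from Section IV-C, and let $\boldsymbol x$ be its output.

If $\varphi$ is unsatisfiable, then $\|F_{\boldsymbol x}\|\le\zeta$ by Lemma 3.

Suppose that $\varphi$ is satisfiable, and take any $Y\in\Phi$. By (10) and Lemma 3, the vector $F_{X_1}-F_Y$ is within $\zeta$, in the norm $\|\cdot\|$, of

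$$D=\big(1-\lambda_1(s)-\lambda_2(s)\big)g_1(\xi)+\lambda_2(s)\big(g_1(\xi)-g_2(\xi)\big).$$

By (4) we have $D\le1$. Now (3) and Proposition 1 yield

$$Z(X_1)\le(U-L)(1/\kappa+\zeta). \tag{11}$$

Comparing $\boldsymbol x$ with $X_2$ and using (3) and (5), we also get

$$Z(\boldsymbol x)\ge(U-L)\,\Gamma(F_{\boldsymbol x}-g_2(\xi))\ge(U-L)(1-\|F_{\boldsymbol x}\|). \tag{12}$$

Since $Z(\boldsymbol x)\le(\kappa-\varepsilon)Z(X_1)$, inequalities (11) and (12) imply

$$\|F_{\boldsymbol x}\|\ge1-(\kappa-\varepsilon)(1/\kappa+\zeta)\ge\varepsilon/\kappa-\kappa\zeta>\zeta.$$

The number $\|F_{\boldsymbol x}\|$ is computable in polynomial time, and comparing it with $\zeta$ decides whether $\varphi$ is satisfiable. By [13], NP=RP.

The instance of REPRESENTATIVES SELECTION transfers to the network problems by standard constructions.

- For SHORTEST PATH and MINIMUM SPANNING TREE, turn each group into a bundle of parallel edges and connect the bundles in series. The feasible solutions are unchanged.
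- For MINIMUM ASSIGNMENT, turn a group of size $t$ into a separate copy of the complete bipartite graph with $t$ vertices on each side. The edges at one distinguished vertex represent the elements of the group, and all other edges cost zero. Restricting a randomized solution to the former edges preserves its costs.
- For MINIMUM S-T CUT, turn the groups into internally disjoint paths from the source to the sink. The minimal cuts take one edge from each path. Costs are nonnegative, so only minimal cuts matter in the optimum and as competitors in (2). A randomized cut has total weight at least 1 on each path. Scaling this weight down to 1 gives a randomized choice of representatives with no larger regret. ■

The best randomized solution is at least as good as the best member of $\Phi$. Theorems 1 and 2 therefore give the following result.

*Corollary 1:* Assume NP$\ne$RP, let $\mathcal P$ be a basic problem, and fix rational $0\le L<1<U$. The smallest constant approximation ratio achievable in polynomial time for MIN-REG $\mathcal P$ is $\kappa$. The same is true for minimizing $Z$ over randomized solutions.

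## V. Estimating the Maximum Regret

Theorem 1 produces a good solution without computing its regret. Chassein and Goerigk [10] observed that, for axis-parallel ellipsoids and unconstrained problems, solving can be easy while exact evaluation is NP-hard. For probability intervals even a rough estimate is hard, and the assumption P$\ne$NP suffices.

*Theorem 4:* Fix rational $0\le L<1<U$ and let $\mathcal P$ be a basic problem. Unless P=NP, neither $\min_{X\in\Phi}Z(X)$ nor the value $Z(X)$ of a given solution can be estimated within any constant factor in polynomial time. This holds even if all intervals equal $[L/K,U/K]$.

*Proof:* Apply the construction of Section IV-C to an arbitrary formula $\varphi$. If $\varphi$ is unsatisfiable, then Lemma 3, (3) and Proposition 1 give $Z(X)\le2\zeta(U-L)$ for every $X\in\Phi$.

If $\varphi$ is satisfiable, let $y^*$ be any satisfying assignment of the system. Equalities (10) do not require uniqueness, so (5) gives

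$$Z(X_2)\ge(U-L)(1-1/\kappa)\ge(U-L)/2.$$

Theorem 1 applies with $\hat X=X_2$ and shows that $Z(X)\ge(U-L)/(2\kappa)$ for every $X\in\Phi$.

The ratio between the two bounds is $1/(4\kappa\zeta)$, which exceeds any given constant for large $m$. The network problems are treated as in Section IV-E, with a minimal cut as the given solution in the last case. ■

## VI. Conclusion

We have studied the maximum regret of the expected cost when scenario probabilities lie in intervals. For the basic problems and each fixed rational pair $0\le L<1<U$, solving one deterministic problem gives the best constant ratio available in polynomial time, unless NP=RP. The proof describes, up to a small error, the cost vector of every fractional selection. This is why it covers randomized solutions and all the basic problems at once.

Some questions remain open. Inequality (11) uses the uniqueness of the satisfying assignment, since a second assignment could create a competitor against which $X_1$ has large regret. We do not know whether Theorem 2 holds for SELECTION under the weaker assumption P$\ne$NP. The reduction also requires $\kappa$ to be constant, and the degree of its running time grows quickly with $\kappa$ and $1/\varepsilon$. It therefore does not determine the best ratio when $\kappa$ grows with the number of scenarios.
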